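\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bnorm}[1]{\|#1\|_{B}}
\newcommand{\mnorm}[1]{\|#1\|_{L_2(\mu)}}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{A Short Proof of the Power of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Eldan and Shamir that some approximately radial function on $\reals^d$, computed by a $3$-layer network of polynomial width, stays at constant distance from all $2$-layer networks of subexponential width. As in their result, the activation function is general and the weights are unrestricted. The hard function is $\sin(2\pi\norm{\bz}^2)$, and the input is the sum of two random points of a ball. The lower bound takes about a page, and uses only orthogonal projection, the Taylor series of the sine, and Plancherel's identity. It also improves the original parameters: width $O(d^3)$ suffices with three layers, while two layers need width $\Omega(2^d/d)$.
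\end{abstract}

\section{Introduction and Main Result}

A neural network with one hidden layer can approximate any continuous function on a compact set \cite{cybenko}, but it may need a great many neurons to do so. Eldan and Shamir \cite{ES} proved that one more layer can reduce this number from exponential to polynomial in the dimension. Their theorem allows essentially any activation function and puts no bound on the weights. The second feature is the difficult one: huge neurons can nearly cancel each other, so it is not enough to show that each neuron has little correlation with the target. In this paper, we show that a dimension count takes care of all such cancellations.

We work in the setting of \cite{ES}. Given an activation function $\sigma:\reals\to\reals$, networks of width $k\geq1$ on $\reals^d$ with $2$ and $3$ layers are, respectively, the functions
\[
\bz\mapsto\sum_{j=1}^{k}v_j\,\sigma(\inner{\bw_j,\bz}+b_j)
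\qquad\text{and}\qquad
\bz\mapsto\sum_{l=1}^{k}a_l\,\sigma\Bigl(\sum_{j=1}^{k}v_{l,j}\,\sigma(\inner{\bw_{l,j},\bz}+b_{l,j})+c_l\Bigr),
\]
with arbitrary real parameters. The two hypotheses on $\sigma$ are also those of \cite{ES}. They hold, for example, for the ReLU $\max\{t,0\}$, the threshold $\mathbf{1}\{t\geq0\}$ and the sigmoid $1/(1+e^{-t})$.

\begin{assumption}\label{as:univ}
There is a constant $c_\sigma\geq1$ with the following property. If $\phi:\reals\to\reals$ is $L$-Lipschitz and constant outside $[-R,R]$, and $\delta>0$, then some function $t\mapsto a+\sum_{j=1}^{k}\alpha_j\sigma(\beta_jt-\gamma_j)$ with $k\leq c_\sigma RL/\delta$ is within $\delta$ of $\phi$ on all of $\reals$.
\end{assumption}

\begin{assumption}\label{as:growth}
The function $\sigma$ is measurable, and $|\sigma|$ is bounded by a polynomial.
\end{assumption}

We prove the separation in the following explicit form.

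\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Assumptions \ref{as:univ} and \ref{as:growth}, let $d\geq2$, and let $0<\delta\leq1/10$. There are a probability measure $\mu$ on $\{\bz\in\reals^d:\norm{\bz}\leq\sqrt d\}$ and a function $g:\reals^d\to[-2,2]$ such that:
\begin{enumerate}
\item $g$ is computed by a $3$-layer network of width at most $101c_\sigma d^3/\delta$. On all of $\reals^d$, it is within $\delta$ of a radial function supported on $\{\norm{\bz}\leq\sqrt d\}$. For the ReLU and the threshold, $g$ itself is supported on $\{\norm{\bz}\leq2\sqrt d\}$.
\item If $f$ is computed by a $2$-layer network of width at most $2^d/(300d)$, then
\[
\E_{\bz\sim\mu}\bigl(f(\bz)-g(\bz)\bigr)^2\geq\frac14 .
\]
\end{enumerate}
\end{theorem}

Theorem 1 of \cite{ES} asks for $3$-layer width $Cc_\sigma d^{19/4}$, and for error at least $c$ against $2$-layer width $ce^{cd}$. Taking $\delta=1/10$ gives these bounds with $C=1010$ and $c=1/300$. Its clause on the support of $g$ needs a comment.

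\begin{remark}[The support of $g$]
The statement in \cite{ES} says that $g$ is supported on a ball of radius $C\sqrt d$. If $g$ must equal a network on all of $\reals^d$, this cannot hold for every admissible $\sigma$. A sigmoid network is real analytic, so it has compact support only if it is zero, and then $f=0$ approximates it perfectly. What the proof in \cite{ES} produces is a network uniformly close to a function with that support. Part 1 provides the same for every $\sigma$, and provides exact support for the ReLU and the threshold. Moreover, for every $\sigma$, the function $g\cdot\mathbf{1}\{\norm{\bz}\leq\sqrt d\}$ has exactly the required support, satisfies part 2, and equals the $3$-layer network on the whole support of our $\mu$.
\end{remark}

\begin{remark}[Generality of the lower bound]
Part 2 uses only that each neuron is a measurable, locally bounded function of one linear form. The neurons may therefore have different activation functions, chosen with knowledge of $g$.
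\end{remark}

\subsection*{Related Work}

The proof in \cite{ES} shows that the Fourier transform of a suitably weighted $2$-layer network lives on a union of tubes. It then builds a function with much of its spectrum outside these tubes. The first step uses tempered distributions, and the second uses randomly signed shells and detailed estimates for Bessel functions. Venturi et al.\ \cite{venturi} carry the tube argument over to product measures. Daniely \cite{daniely} found a much shorter separation, for the sine of an inner product, by means of spherical harmonics. It requires a bound on the weights, and so does not recover the theorem of \cite{ES}. The same is true of the separations of Safran, Reichman and Valiant \cite{SRV} and of Bortolotto, Ganacim and Oliveira \cite{BGO}, the latter for a radial sine under the Gaussian measure. Safran \cite{safran} allows arbitrary weights, with an argument that relies on the piecewise linearity of the ReLU.

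Closest to ours are recent rank arguments, which apply to arbitrary ridge functions (functions of one linear form). Zhu and Ren \cite[Section 2.2]{ZR} obtain a separation on a cube, with a $3$-layer ReLU network of only linear width. They integrate against a tensor power of a matrix of second derivatives, which sends each ridge function to a matrix of rank at most one. They then reach a bounded target through a specially constructed test function, a perturbation argument and a Fourier series. Dogariu and Bruna \cite[Lemma 22]{DB} bound the Gaussian approximation error by flattening Hermite tensors and applying the Eckart--Young theorem. According to \cite{ZR}, two research notes \cite{sota1,sota2} treat unrestricted sums of ridge functions on a ball and, for radial targets, under the Gaussian measure. We know these notes only from that account and cannot compare proofs with them. In particular, we do not claim that combining compact support with arbitrary weights is new. Our dimension count is also a rank argument, but it applies directly to the target, and needs no tensors, orthogonal polynomials or specially constructed test function.

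The ingredients have precedents, and our contribution is the way they are combined. Lemma \ref{lem:ridge} is a form of a classical fact about ridge functions on a ball \cite{LS,petrushev}, which underlies lower bounds in fixed dimension \cite{maiorov}, including ones for radial functions \cite{KLM}. Lemma \ref{lem:spread} is a continuous analogue of Lindsey's lemma, used for threshold circuits in \cite{hajnal}. That a subspace of small dimension misses most members of a nearly orthogonal family is the standard argument against fixed or random features \cite{barron,hsu}. Safran, Eldan and Shamir \cite{SES} wrote the input as a sum of two random vectors in order to relate radial functions to Daniely's inner product functions. Finally, our $3$-layer network follows the construction of \cite{ES}. We prove everything we need from these works below.

\section{Proof Sketch}

Let $\tg(\bz)=\sin(2\pi\norm{\bz}^2)$ and $\bz=\bx+\by$, where $\bx$ and $\by$ are independent and uniform in a ball of volume one. Fixing $\by$ turns a $2$-layer network in $\bz$ into a $2$-layer network in $\bx$. Its biases depend on $\by$, but its $k$ directions do not. So if the network approximates $\tg$, then one set of $k$ directions must serve for most of the translates $\bx\mapsto\tg(\bx+\by)$.

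By Taylor's theorem, every translate is very close to a polynomial of degree $O(d)$. When tested against such polynomials, a neuron is indistinguishable from a univariate polynomial of the same degree in its own direction. Hence, whatever its weights, the network is effectively confined to a subspace of dimension $O(dk)$ that does not depend on $\by$.

On the other hand, $\bx$ and $\by$ interact in $e^{2\pi i\norm{\bx+\by}^2}$ only through the Fourier kernel $e^{4\pi i\inner{\bx,\by}}$. Plancherel's identity then shows that each dimension of the subspace captures, on average over $\by$, at most $2^{-d}$ of the squared norm of a translate. That squared norm is about $1/2$ on average, so $dk$ must be at least of order $2^d$.

\section{Preliminaries}

\textbf{The Ball.} Let $B\subset\reals^d$ be the Euclidean ball of volume one centered at the origin, and let $\rho$ be its radius. The ball of radius $\sqrt d/2$ contains the cube $[-\frac12,\frac12]^d$, so $\rho\leq\sqrt d/2$. We write $\inner{\cdot,\cdot}_B$ and $\bnorm{\cdot}$ for the inner product and norm of the real space $L_2(B)$. For a function $F$ on $\reals^d$ and $\by\in B$, we denote by $F_\by$ the function $\bx\mapsto F(\bx+\by)$ on $B$.

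\textbf{Ridge Functions.} A ridge function in the direction of a unit vector $\bu$ is a function $\bx\mapsto h(\inner{\bu,\bx})$, where $h:\reals\to\reals$ is measurable and locally bounded. Its translates are ridge functions in the same direction. Under Assumption \ref{as:growth}, a $2$-layer network of width $k$ is a sum of $k$ ridge functions.

\textbf{Fourier Transform.} We set $\hat v(\bw)=\int_{\reals^d}v(\bx)e^{-2\pi i\inner{\bx,\bw}}d\bx$. Plancherel's identity states that $\int|\hat v|^2=\int|v|^2$ for every $v:\reals^d\to\mathbb{C}$ that is integrable and square integrable.

\section{Proof of Thm.~\ref{thm:main}}

\subsection{Constructions}

Let $\mu$ be the law of $\bx+\by$, where $\bx,\by$ are independent and uniform in $B$. Thus $\mu$ is supported in $\{\norm{\bz}\leq\sqrt d\}$, and
\[
\mnorm{F}^2=\int_B\bnorm{F_\by}^2\,d\by .
\]
The hard function is
\[
\tg(\bz)=s(\norm{\bz}^2),\qquad\text{where}\qquad
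s(t)=\begin{cases}\sin(2\pi t)&0\leq t\leq d,\\0&\text{otherwise.}\end{cases}
\]
Note that $s$ is $2\pi$-Lipschitz, and that $\tg(\bz)=\sin(2\pi\norm{\bz}^2)$ on the support of $\mu$.

\subsection{Key Lemmas}

The first lemma contains all that we use about $2$-layer networks.

\begin{lemma}\label{lem:ridge}
Let $\bu$ be a unit vector and $q$ a polynomial on $\reals^d$ of degree less than $n$. If $q$ is orthogonal in $L_2(B)$ to $\inner{\bu,\bx}^m$ for all $0\leq m<n$, then it is orthogonal to every ridge function in the direction $\bu$.
\end{lemma}

\begin{proof}
Rotate so that $\inner{\bu,\bx}=x_1$, and let $\bx$ be uniform in $B$. Given $x_1=t$, the other coordinates are uniform in a ball of radius $\sqrt{\rho^2-t^2}$. A monomial of degree $j$ in these coordinates has conditional mean zero if $j$ is odd (by symmetry), and a constant times $(\rho^2-t^2)^{j/2}$ if $j$ is even (by scaling). Hence $Q(t)=\E[q(\bx)\mid x_1=t]$ is a polynomial of degree less than $n$. By hypothesis,
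\[
0=\E[q(\bx)Q(x_1)]=\E[Q(x_1)^2].
\]
So $Q=0$, and $\E[q(\bx)h(x_1)]=\E[Q(x_1)h(x_1)]=0$ for every ridge function $h(x_1)$.
\end{proof}

The second lemma shows that no single function correlates with many translates of the target.

\begin{lemma}\label{lem:spread}
For every $\lambda>0$ and $w\in L_2(B)$,
\[
\int_B\Bigl|\int_Bw(\bx)\,e^{\pi i\lambda\norm{\bx+\by}^2}d\bx\Bigr|^2d\by\;\leq\;\lambda^{-d}\,\bnorm{w}^2 .
\]
\end{lemma}

\begin{proof}
Let $v(\bx)=w(\bx)e^{\pi i\lambda\norm{\bx}^2}$ on $B$, and $v=0$ elsewhere. Expanding $\norm{\bx+\by}^2$ shows that the inner integral equals $e^{\pi i\lambda\norm{\by}^2}\hat v(-\lambda\by)$. By Plancherel's identity, $\int_{\reals^d}|\hat v(-\lambda\by)|^2d\by=\lambda^{-d}\bnorm{w}^2$.
\end{proof}

\subsection{Inapproximability of $\tg$ with $2$ Layers}

\begin{proposition}\label{prop:lower}
If $f$ is a sum of $k\geq1$ ridge functions, then $\mnorm{f-\tg}^2\geq\frac12-41\,dk\,2^{-d}$.
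\end{proposition}

\begin{proof}
Let $T$ be the Taylor polynomial of the sine at $0$ of degree $20d-1$, and let $p(\bz)=T(2\pi\norm{\bz}^2)$. Then $p$ has degree less than $40d$. For $\norm{\bz}^2\leq d$, Taylor's theorem and the bound $n!\geq(n/e)^n$ give
\begin{equation}\label{eq:taylor}
|\tg(\bz)-p(\bz)|\leq\frac{(2\pi d)^{20d}}{(20d)!}\leq\Bigl(\frac{\pi e}{10}\Bigr)^{20d}\leq2^{-d}.
\end{equation}

Let $\bu_1,\ldots,\bu_k$ be the directions of the ridge functions, and let $P$ be the orthogonal projection of $L_2(B)$ onto
\[
W=\mathrm{span}\bigl\{\inner{\bu_j,\bx}^m:\ 1\leq j\leq k,\ 0\leq m<40d\bigr\},\qquad\dim W\leq40dk .
\]
Fix $\by\in B$. The polynomial $q=p_\by-Pp_\by$ has degree less than $40d$ and is orthogonal to $W$. Since $f_\by$ is a sum of ridge functions in the directions $\bu_j$, Lemma \ref{lem:ridge} gives $\inner{f_\by,q}_B=0$. Put
\[
r=\tg_\by-q=P\tg_\by+(I-P)(\tg_\by-p_\by),
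\]
and note that the two summands on the right are orthogonal. Then
\begin{align}
\bnorm{f_\by-\tg_\by}^2&=\bnorm{\tg_\by}^2-2\inner{f_\by,r}_B+\bnorm{f_\by}^2\;\geq\;\bnorm{\tg_\by}^2-\bnorm{r}^2\notag\\
&\geq\bnorm{\tg_\by}^2-\bnorm{P\tg_\by}^2-\bnorm{\tg_\by-p_\by}^2.\label{eq:three}
\end{align}

It remains to integrate the three terms of (\ref{eq:three}) over $\by\in B$. For the first, Cauchy--Schwarz and Lemma \ref{lem:spread} with $\lambda=4$ and $w=1$ give
\[
\int_B\bnorm{\tg_\by}^2\,d\by=\frac12-\frac12\,\mathrm{Re}\int_B\int_Be^{4\pi i\norm{\bx+\by}^2}d\bx\,d\by\;\geq\;\frac12-\frac12\cdot2^{-d}.
\]
For the second, let $(w_l)$ be an orthonormal basis of $W$. Since $\tg_\by(\bx)=\mathrm{Im}\,e^{2\pi i\norm{\bx+\by}^2}$ and each $w_l$ is real, Lemma \ref{lem:spread} with $\lambda=2$ gives
\[
\int_B\bnorm{P\tg_\by}^2\,d\by=\sum_l\int_B\inner{w_l,\tg_\by}_B^2\,d\by\;\leq\;40dk\cdot2^{-d}.
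\]
The third is at most $4^{-d}\leq\frac12\cdot2^{-d}$ by (\ref{eq:taylor}). Altogether, $\mnorm{f-\tg}^2\geq\frac12-(40dk+1)2^{-d}$.
\end{proof}

\subsection{Approximability of $\tg$ with $3$ Layers}

\begin{proposition}\label{prop:upper}
For $0<\delta\leq1$, there is a $3$-layer network $g$ of width at most $101c_\sigma d^3/\delta$ with $|g-\tg|\leq\delta$ on $\reals^d$. For the ReLU and the threshold, it can be chosen to vanish whenever $\norm{\bz}>2\sqrt d$.
\end{proposition}

\begin{proof}
Let $\ell(t)=\min\{t^2,4d\}$ and $S(\bz)=\sum_{j=1}^d\ell(z_j)$. Either $S(\bz)=\norm{\bz}^2$, or both numbers are at least $4d$. Hence $\tg=s\circ S$ everywhere.

The function $\ell$ is $4\sqrt d$-Lipschitz and constant outside $[-2\sqrt d,2\sqrt d]$. Assumption \ref{as:univ} provides an approximation $\ell^*$ of $\ell$ with error at most $\delta/(4\pi d)$, using at most $32\pi c_\sigma d^2/\delta$ neurons. It also provides an approximation $s^*$ of $s$ with error at most $\delta/2$, using at most $4\pi c_\sigma d/\delta$ neurons. Set $S^*(\bz)=\sum_j\ell^*(z_j)$ and $g=s^*\circ S^*$. Then $|S^*-S|\leq\delta/(4\pi)$, so
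\[
|g-\tg|\leq|s^*\circ S^*-s\circ S^*|+2\pi|S^*-S|\leq\delta .
\]
The function $g$ is a $3$-layer network. Its first layer consists of the at most $32\pi c_\sigma d^3/\delta$ neurons of $S^*$, whose constant term goes into the biases of the second layer. Its second layer consists of the neurons of $s^*$, and one more for the constant term of $s^*$. This last neuron has zero incoming weights and a bias $b$ with $\sigma(b)\neq0$, which exists by Assumption \ref{as:univ}. Both layers obey the stated bound.

For the ReLU and the threshold, we choose $s^*$ explicitly. Cut $[0,d]$ into $m=\lceil4\pi d/\delta\rceil$ equal intervals. For the ReLU, interpolate $s$ linearly on each of them. For the threshold, use the value of $s$ at the left endpoint. In both cases set $s^*=0$ outside $[0,d)$. This takes at most $m+1$ neurons, which is again within the bound, and $|s^*-s|\leq\delta/2$. If $\norm{\bz}>2\sqrt d$, then $S^*(\bz)\geq4d-1>d$, so $g(\bz)=0$.
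\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $g$ from Proposition \ref{prop:upper}. Then $|g|\leq1+\delta\leq2$, and part 1 holds. If $f$ is a $2$-layer network of width at most $2^d/(300d)$, Proposition \ref{prop:lower} gives $\mnorm{f-\tg}^2\geq\frac12-\frac{41}{300}>0.6^2$. By the triangle inequality,\footnote{If $\sigma$ is Lebesgue but not Borel measurable, a $3$-layer network need not be measurable. The bound then holds even for the inner integral, since $|f-g|$ dominates the measurable function $\max\{|f-\tg|-\delta,0\}$.} $\mnorm{f-g}\geq0.6-\delta\geq\frac12$, which is part 2.
\end{proof}

\begin{remark}[Higher frequencies]
Let $\lambda\geq2$ be an integer. Replace $\sin(2\pi t)$ by $\sin(\pi\lambda t)$ in the definition of $s$, and $20d$ by $10\lambda d$ in the definition of $T$. Then $|\tg-p|\leq(\pi e/10)^{10\lambda d}\leq2^{-d}$ on the support of $\mu$, and $\dim W\leq20\lambda dk$. Applying Lemma \ref{lem:spread} with $2\lambda$ and $\lambda$, we get
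\[
\mnorm{f-\tg}^2\geq\tfrac12-2^{-d}-20\,dk\,\lambda^{1-d},
\]
while the width in Proposition \ref{prop:upper} grows by a factor of $\lambda/2$. With $\lambda=d$, this separates $3$-layer width $O(c_\sigma d^4)$ from $2$-layer width $\Omega(d^{d-2})$. This is the $2^{\Omega(d\log d)}$ rate of \cite{daniely}, with no bound on the weights.
\end{remark}

\begin{thebibliography}{99}

\bibitem{barron}
A.~R. Barron.
\newblock Universal approximation bounds for superpositions of a sigmoidal function.
\newblock \emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem{BGO}
C.~Bortolotto, F.~Ganacim, and R.~I. Oliveira.
\newblock Depth separation for neural networks under Gaussian measure.
\newblock arXiv:2610.28800, 2026.

\bibitem{cybenko}
G.~Cybenko.
\newblock Approximation by superpositions of a sigmoidal function.
\newblock \emph{Mathematics of Control, Signals and Systems}, 2(4):303--314, 1989.

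\bibitem{daniely}
A.~Daniely.
\newblock Depth separation for neural networks.
\newblock In \emph{COLT}, pages 690--696, 2017.

\bibitem{DB}
E.~Dogariu and J.~Bruna.
\newblock Barron optimal transport I: Generative modeling.
\newblock arXiv:2610.10875, 2026.

\bibitem{ES}
R.~Eldan and O.~Shamir.
\newblock The power of depth for feedforward neural networks.
\newblock In \emph{COLT}, pages 907--940, 2016. arXiv:1512.03965.

\bibitem{hajnal}
A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an.
\newblock Threshold circuits of bounded depth.
\newblock \emph{Journal of Computer and System Sciences}, 46(2):129--154, 1993.

\bibitem{hsu}
D.~Hsu, C.~Sanford, R.~A. Servedio, and E.-V. Vlatakis-Gkaragkounis.
\newblock On the approximation power of two-layer networks of random ReLUs.
\newblock In \emph{COLT}, pages 2423--2461, 2021.

\bibitem{KLM}
V.~N. Konovalov, D.~Leviatan, and V.~E. Maiorov.
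\newblock Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions.
\newblock \emph{Journal of Approximation Theory}, 152:20--51, 2008.

\bibitem{LS}
B.~F. Logan and L.~A. Shepp.
\newblock Optimal reconstruction of a function from its projections.
\newblock \emph{Duke Mathematical Journal}, 42(4):645--659, 1975.

\bibitem{maiorov}
V.~E. Maiorov.
\newblock On best approximation by ridge functions.
\newblock \emph{Journal of Approximation Theory}, 99:68--94, 1999.

\bibitem{petrushev}
P.~P. Petrushev.
\newblock Approximation by ridge functions and neural networks.
\newblock \emph{SIAM Journal on Mathematical Analysis}, 30(1):155--189, 1998.

\bibitem{safran}
I.~Safran.
\newblock Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks.
\newblock arXiv:2608.23877, 2026.

\bibitem{SES}
I.~Safran, R.~Eldan, and O.~Shamir.
\newblock Depth separations in neural networks: What is actually being separated?
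\newblock In \emph{COLT}, 2019. arXiv:1904.06984.

\bibitem{SRV}
I.~Safran, D.~Reichman, and P.~Valiant.
\newblock Depth separations in neural networks: Separating the dimension from the accuracy.
\newblock In \emph{COLT}, pages 5108--5142, 2025.

\bibitem{sota1}
SOTA Project.
\newblock Depth two and depth three on a ball of polynomial radius.
\newblock Continuable Intelligence, research note, 2026. As cited in \cite{ZR}.

\bibitem{sota2}
SOTA Project.
\newblock Sums of ridge functions and radial functions under the Gaussian measure.
\newblock Continuable Intelligence, research note, 2026. As cited in \cite{ZR}.

\bibitem{venturi}
L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna.
\newblock Depth separation beyond radial functions.
\newblock \emph{Journal of Machine Learning Research}, 23(122):1--56, 2022.

\bibitem{ZR}
Z.~Zhu and J.~Ren.
\newblock Depth separation and sharp approximation bounds under product distributions.
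\newblock arXiv:2612.41251.

\end{thebibliography}

\end{document}
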